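# Affine-scaling interior-point Newton methods without projection: local quadratic convergence and the optimal one-step order at degenerate solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Affine-scaling Newton methods for problems with simple bounds add a nonnegative diagonal matrix to the Hessian. The known variants that converge quadratically without strict complementarity project the step, because merely shortening it can stall the iteration. We ask whether a different diagonal matrix makes the projection superfluous. Assume that the Hessian is Lipschitz continuous and that the strong second order sufficient conditions hold at a solution with $\nu$ degenerate indices. Let $m=1+\lfloor\nu/2\rfloor$. We construct a scaling, computed from the iterate and the gradient, for which shortened steps converge q-quadratically from every nearby interior point. The method lags at most $m$ iterations behind exact squaring of the error, and every single step has order at least $1+1/m$, up to a logarithmic factor. For $\nu\ge2$ this exponent is optimal. Whatever the step size, no nonnegative diagonal scaling computed from first order information attains a larger one uniformly on a certain compact family of problems. The convergence results extend to linear inequality constraints with linearly independent active gradients.

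*Key words:* Bound constraints, affine scaling, degeneracy, step size, quadratic convergence, lower bounds.

## 1 Introduction

We study the local behavior of interior-point Newton methods for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\mathcal B=\{x\in\mathbb R^n: a\le x\le b\},\tag{1}$$

where $a_i<b_i$ for all $i$. An index $i$ is *degenerate* at a solution $\bar x$ if $\bar x_i$ lies at a bound and $\nabla f(\bar x)_i=0$. We denote the number of degenerate indices by $\nu$ and set

$$m=1+\lfloor \nu/2\rfloor .$$

**Assumption.**

(A) The function $f$ is twice differentiable near $\bar x$, and $\nabla^2f$ is Lipschitz continuous there.

At an interior point $x$, the affine-scaling method of Coleman and Li [2] solves $(D\nabla^2f(x)+E)s=-D\nabla f(x)$, where $D$ and $E$ are diagonal with entries $d_i>0$ and $e_i\ge0$. Only the *weights* $c_i=e_i/d_i$ affect the step. The iteration therefore has the form

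$$(\nabla^2 f(x)+C)\,s=-\nabla f(x),\qquad C=\operatorname{diag}(c_1,\dots,c_n),\quad c_i\ge0,\tag{2}$$

$$x^+=x+ts,\tag{3}$$

with a step size $t$ that keeps $x^+$ in the interior. Its quadratic convergence depends on strict complementarity, that is, on $\nu=0$.

Heinkenschloss, Ulbrich and Ulbrich [6] removed this hypothesis under the strong second order sufficient conditions. They changed the weights and, following [16], replaced (3) by a damped projection of $x+s$ onto $\mathcal B$. They also showed by example that their new weights, combined with (3), still produce small step sizes, and concluded that changing the scaling does not suffice. Kanzow and Klug [7] later obtained quadratic convergence with smoother scalings, again with a projected step.

The example in [6] concerns particular weights. It leaves open whether *some* choice of weights makes (2), (3) fast, and how fast it can be. This matters beyond simple bounds. On a general polyhedron the step size still comes from a ratio test, whereas a projection requires the solution of a quadratic program.

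We answer the question as follows. Let $\delta_k$ be the error of the $k$th iterate. Under the hypotheses of [6], there are weights depending only on $x$ and $\nabla f(x)$, and step sizes in $(0,1)$, such that from every interior point near $\bar x$

$$\delta_{k+1}\le K\,\delta_k^{1+1/m}\ln^2\delta_k,\qquad \delta_k\le\delta_0^{\,2^{k-m}},\qquad \limsup_{k\to\infty}\frac{\delta_{k+1}}{\delta_k^2}\le K .$$

The constant $K$ does not depend on the starting point (Theorem 6). Thus q-quadratic convergence does not need the projection, and dropping it costs at most $m$ iterations.

The projection does have one advantage. The method of [6] satisfies a quadratic estimate at every point near $\bar x$. For $\nu\ge2$ we show that no weights computed from $x$, $f(x)$ and $\nabla f(x)$ give (2), (3) a one-step exponent above $1+1/m$, uniformly over a compact family of problems (Theorem 9). The best exponent in this sense is $3/2$ for two or three degenerate indices, $4/3$ for four or five, and so on.

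The number $m$ arises in the following way. A Newton step misses $\bar x$ by a small vector whose signs are unknown. A degenerate variable that is far from its bound, compared with this miss, forces only a slight shortening of the step. A variable that is very close to its bound can be held in place by a large weight, but its distance is then added to the miss. One therefore needs a wide gap among the sorted distances. One variable may lie inside the gap, because the inverse of a positive definite matrix has a positive diagonal. Two may not, because its off-diagonal entries can have either sign.

Several other approaches should be mentioned. For linear inequality constraints, the affine-scaling method in [3] converges quadratically under strict complementarity. The method in [1] uses Dikin's scaling and does not need strict complementarity, but its local convergence is slow; see the discussion in [6, §1]. For degenerate monotone complementarity problems, a large class of primal-dual Newton methods is only linearly convergent [11]. Superlinear rates are obtained there by estimating the optimal partition [10] or by using higher derivatives of weighted paths [12,13]. Projected trust-region methods also converge fast without strict complementarity [9]. To our knowledge, no iteration of the form (2), (3) with weights computed from first order information has been shown to converge superlinearly under the hypotheses of [6].

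Our construction borrows four known ideas. The index sets are identified as in Facchinei, Fischer and Kanzow [5], a technique brought to affine scaling in [7]. On degenerate variables we use Dikin's inverse square weights [4]. Separating variables at large gaps goes back to Vavasis and Ye [17]. The asymptotic analysis uses a local version of Karmarkar's potential [8], as Tsuchiya [14] did for linear programs; see also the two-step superlinear method in [15].

Section 2 defines the weights, and Section 3 estimates the full step. Section 4 states the algorithm and proves the convergence theorem. Section 5 treats linear inequality constraints. Section 6 contains two examples, the second of which gives the lower bound.

**Notations.** We write $\mathcal B^\circ$ for the interior of $\mathcal B$ and $\|\cdot\|$ for the Euclidean norm. The vector of ones is $\mathbf 1$, and $\mathbf 1_i$ is the $i$th unit vector. At the current point $x$ we abbreviate $g=\nabla f(x)$ and $H=\nabla^2f(x)$. Their values at $\bar x$ are $\bar g$ and $\bar H$.

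## 2 Optimality conditions and choice of the scaling

Let $\bar I$ be the set of indices with $a_i<\bar x_i<b_i$, let $\bar N$ be the set of degenerate indices, and let $\bar A$ contain the remaining ones. In Sections 2–4 we assume (A) and the strong second order sufficient conditions at $\bar x\in\mathcal B$:

(ON) $\bar g_i=0$ for $i\in\bar I$, $\ \bar g_i\ge0$ if $\bar x_i=a_i$, and $\bar g_i\le0$ if $\bar x_i=b_i$.

(OS) There is $\alpha>0$ such that $s^T\bar Hs\ge\alpha\|s\|^2$ whenever $s_i=0$ for all $i\in\bar A$.

The letter $K$ denotes constants $\ge1$ that may change from one occurrence to the next. These constants, and the neighborhood meant by "near $\bar x$", depend only on the following *problem data*:

- $n$ and $\alpha$;
- the radius of a ball on which (A) holds, and bounds for $\|\nabla^2f\|$ and its Lipschitz constant on that ball;
- a positive lower bound for $|\bar g_i|$, $i\in\bar A$, and for the distances from $\bar x$ to the inactive bounds.

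In particular, they do not depend on how close $x$ is to the boundary.

For $x\in\mathcal B^\circ$ define

$$r_i=\min\{x_i-a_i,\,b_i-x_i\},\qquad \lambda_i=|g_i|,$$

$$F_i=\max\{x_i-b_i,\min\{x_i-a_i,g_i\}\},\qquad\varepsilon=\|F\|,$$

and estimate the index sets by

$$A=\{i: r_i\le\sqrt\varepsilon<\lambda_i\},\qquad N=\{i:\max\{r_i,\lambda_i\}\le\sqrt\varepsilon\}.\tag{4}$$

All our constructions are invariant under translations and reflections of coordinates. In the analysis we therefore assume that

$$\bar x=0,\qquad a_i=0\ \ (i\in\bar A\cup\bar N),\qquad \bar g_i>0\ \ (i\in\bar A),\qquad \bar g_i=0\ \ (i\notin\bar A).\tag{5}$$

Near $\bar x$ we then have $r_i=x_i$ for $i\in\bar A\cup\bar N$.

**Lemma 1** *For $x\in\mathcal B^\circ$ near $\bar x$ we have $\|x\|/K\le\varepsilon\le K\|x\|$, $A=\bar A$, $N=\bar N$, and $|\lambda_i-\bar g_i|\le K\varepsilon$ for $i\in\bar A$.*

**Proof.** Near $\bar x$, the component $F_i$ equals $x_i$ on $\bar A$, $g_i$ on $\bar I$, and $\min\{x_i,g_i\}$ on $\bar N$. Hence $\varepsilon\le K\|x\|$.

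Let $J$ consist of $\bar A$ and of those $i\in\bar N$ with $x_i\le g_i$. Write $x=x'+x''$, with $x'$ supported on $J$ and $x''$ supported off $J$. Then $\|x'\|\le\varepsilon$, and $g_i=F_i$ off $J$. By (OS) and Taylor's theorem,

$$\alpha\|x''\|^2\le x''^T\bar Hx''=x''^T\big(g-\bar Hx'+O(\|x\|^2)\big)\le K\|x''\|(\varepsilon+\|x\|^2).$$

This gives $\|x\|\le K\varepsilon$ near $\bar x$. The other assertions follow because $r$ and $\lambda$ differ from their values at $\bar x$ by at most $K\varepsilon$, which is less than $\sqrt\varepsilon$ for small $\varepsilon>0$. $\square$

In view of Lemma 1 we write $\nu$ for $|N|$. Let $0<\varepsilon<1$. Sort the numbers $\min\{\varepsilon,\max\{\varepsilon^2,r_i\}\}$, $i\in N$, into *levels* $\xi_1\ge\dots\ge\xi_\nu$, and add the levels

$$\xi_0=\varepsilon,\qquad\xi_{\nu+1}=\xi_{\nu+2}=\varepsilon^2 .$$

Choose any $j\in\{0,\dots,\nu\}$ that minimizes $\xi_{j+2}/\xi_j$, and set

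$$\xi=\xi_j,\qquad\eta=\xi_{j+2},\qquad\theta=\frac\eta\xi,\qquad
\zeta=\begin{cases}\xi_{j+1}&\text{if }\xi_{j+1}>\eta,\\ \xi_j&\text{otherwise.}\end{cases}\tag{6}$$

Thus $\varepsilon^2\le\eta\le\zeta\le\xi\le\varepsilon$. At most one $i\in N$ satisfies $\eta<r_i<\xi$, and for this index $r_i=\zeta$.

**Scaling matrix.** With $\Lambda=1+\ln(\varepsilon/\xi_\nu)$ and $\mu=\Lambda\eta\zeta$, we choose

$$c_i=\begin{cases}\lambda_i/r_i&\text{if } i\in A,\\ \mu/r_i^2&\text{if } i\in N,\\ 0&\text{otherwise.}\end{cases}\tag{7}$$

On $A$ these are the Coleman–Li weights. On $N$ they become infinite at the bound, whatever the sign of $g_i$. The first example in Section 6 explains why this is needed.

**Lemma 2** *Let $\varepsilon^2<U\le\varepsilon$. If at most $\ell$ indices $i\in N$ satisfy $\varepsilon^2<r_i<U$, then*

$$\theta\le(\varepsilon^2/U)^{1/(1+\lfloor\ell/2\rfloor)}.$$

*In particular,*

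$$\varepsilon\le\theta\le\varepsilon^{1/m}.\tag{8}$$

**Proof.** Start at the last level that is at least $U$, and increase the index by two at a time until the level equals $\varepsilon^2$. At most $\ell$ levels lie strictly between $\varepsilon^2$ and $U$, so this takes at most $1+\lfloor\ell/2\rfloor$ moves. Each move starts from an index at most $\nu$ and therefore has ratio at least $\theta$. The product of the ratios is at most $\varepsilon^2/U$, which proves the first claim. For (8), take $U=\varepsilon$ and $\ell=\nu$, and note that all levels lie in $[\varepsilon^2,\varepsilon]$. $\square$

Since $1\le\Lambda\le1+\ln(1/\varepsilon)$, it follows that $\Lambda^2\theta\to0$ as $x\to\bar x$.

## 3 Basic estimates for the full step

In this section $x\in\mathcal B^\circ\setminus\{\bar x\}$ is near $\bar x$ and $C$ is given by (7). We put $Q=H+C$ and $z=x+s$, where $s$ solves (2). For $i\in N$ let

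$$\beta_i=\frac{\mu/x_i}{1+c_i}=\frac{\mu x_i}{\mu+x_i^2},\qquad\text{so that}\qquad \tfrac12\min\{x_i,\mu/x_i\}\le\beta_i\le\min\{x_i,\mu/x_i\}.\tag{9}$$

**Lemma 3** i. *The matrix $Q$ is positive definite with $\|Q^{-1}\|\le K$. For every index $i$ and every $u\in\mathbb R^n$,*

$$\|Q^{-1}\mathbf 1_i\|\le\frac K{1+c_i},\qquad u^TQ^{-1}u\ge\frac{u_i^2}{K(1+c_i)}.\tag{10}$$

ii. *We have*

$$z=\sum_{i\in N}\frac\mu{x_i}\,Q^{-1}\mathbf 1_i+z',\qquad\|z'\|\le K\varepsilon^2.\tag{11}$$

*The $i$th term of the sum has norm at most $K\beta_i$, and its $i$th component is at least $\beta_i/K$.*

iii. *We have*

$$\|z\|+\varepsilon^2\le K\min\{\Lambda\eta,\sqrt\mu\}.\tag{12}$$

**Proof.** i. By (OS) and Young's inequality,

$$u^T\bar Hu\ge\frac\alpha2\|u\|^2-K\sum_{i\in A}u_i^2\qquad\text{for all }u .$$

For $i\in A$ we have $c_i\ge1/(K\varepsilon)$. Hence $u^TQu\ge\frac\alpha4\|u\|^2$ near $\bar x$. The identity $Q^{-1}(I+C)=I+Q^{-1}(I-H)$ now gives the first inequality in (10). The second follows from the Cauchy–Schwarz inequality $u_i^2\le Q_{ii}\,u^TQ^{-1}u$.

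ii. Equation (2) is equivalent to

$$Qz=Cx-\bar g+R,\qquad R=\bar g-g+Hx,\qquad\|R\|\le K\varepsilon^2.\tag{13}$$

The $i$th component of $Cx-\bar g$ is $\mu/x_i$ on $N$, $\lambda_i-\bar g_i$ on $A$, and zero elsewhere. For $i\in A$, both $|\lambda_i-\bar g_i|$ and $\|Q^{-1}\mathbf 1_i\|$ are at most $K\varepsilon$. This proves (11). The assertions about the individual terms follow from (10) with $u=\mathbf 1_i$.

iii. If $x_i\le\eta$, then $\beta_i\le\eta$. Otherwise $x_i\ge\zeta$, and $\beta_i\le\mu/\zeta=\Lambda\eta$. In both cases (9) gives $\beta_i\le\sqrt\mu$. Finally, $\varepsilon^2\le\eta\le\sqrt\mu$. $\square$

The next lemma is the central estimate. It shows that the full step violates each bound by at most a small fraction of the current distance to that bound, however small this distance is.

**Lemma 4** *There is a constant $K_1$ such that*

$$z_i\ge-K_1\Lambda\theta x_i\quad(i\in A),\qquad z_i\ge\tfrac12\min\{x_i,\eta\}-K_1\Lambda\theta x_i\quad(i\in N).\tag{14}$$

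**Proof.** By (12), $\|z\|\le K\Lambda\theta\varepsilon$, and hence $\|s\|\le K\varepsilon$. For $i\in A$, the $i$th row of (2) gives

$$z_i=x_i\,\frac{\lambda_i-g_i-(Hs)_i}{\lambda_i}.$$

Thus $|z_i|\le K\varepsilon x_i\le K\theta x_i$, by Lemma 1 and (8).

Now let $i\in N$. Assume first that $\Lambda\ge\Lambda_*$, where the constant $\Lambda_*$ is fixed in the second and third of the following cases.

1. Let $x_i\ge\xi$. Then $\eta\le\theta x_i$, and (12) gives $|z_i|+\eta\le K\Lambda\theta x_i$. This implies (14).

2. Let $x_i<\xi$ and $x_i\le\Lambda^{1/2}\eta$. Since $x_i\le\zeta$, we have $x_i^2\le\Lambda^{1/2}\eta\zeta=\Lambda^{-1/2}\mu$. The $i$th row of (13) reads $c_i(x_i-z_i)=(Hz-R)_i$. With (12) we obtain
$$|x_i-z_i|\le K\sqrt\mu\,\frac{x_i^2}\mu\le K\Lambda^{-1/4}x_i .$$
If $\Lambda_*$ is large enough, then $z_i\ge x_i/2$.

3. Let $\Lambda^{1/2}\eta<x_i<\xi$. Then $x_i=\zeta$, and (9) gives $\beta_i\ge\frac12\min\{\zeta,\Lambda\eta\}\ge\frac12\Lambda^{1/2}\eta$. Every other $l\in N$ has $x_l\le\eta$ or $x_l\ge\xi$. Accordingly, $\beta_l\le\eta$ or $\beta_l\le\mu/\xi=\Lambda\theta x_i$. Part ii of Lemma 3 yields
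$$z_i\ge\frac{\Lambda^{1/2}\eta}K-K\eta-K\Lambda\theta x_i .$$
If $\Lambda_*$ is large enough, then $z_i\ge\eta-K\Lambda\theta x_i$.

With $\Lambda_*$ fixed, suppose that $\Lambda<\Lambda_*$. Near $\bar x$ we then have $\xi_\nu>e^{-\Lambda_*}\varepsilon>\varepsilon^2$. Hence $x_i\ge\xi_\nu\ge e^{-\Lambda_*}\xi$ for all $i\in N$, and the argument of case 1 applies with a larger constant. $\square$

## 4 The algorithm and its local convergence

The step is shortened a little more than feasibility requires. As a result, no degenerate variable approaches its bound much faster than the error decreases.

**Algorithm 1 (Affine-Scaling Newton Method without Projection)**

Choose $x^0\in\mathcal B^\circ$ near $\bar x$. For $k=0,1,2,\dots$, with $x=x^k$:

1. Compute $\varepsilon$. If $\varepsilon=0$, STOP.
2. Compute $C$ from (4), (6), (7), and solve (2).
3. Let $t_{\max}$ be the largest $t\in(0,1]$ for which $x+ts$ is feasible.
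4. Set $\tau=\max\{\Lambda^2\theta,\ 2(1/t_{\max}-1)\}$ and $x^{k+1}=x+s/(1+\tau)$.

Apart from one linear system, an iteration requires one sort and $O(n)$ further operations. In the coordinates (5) we define the potential

$$\Phi(x)=\sum_{i\in\bar N}\ln\frac{\|x\|}{x_i}.$$

It is used only in the analysis. Its terms are nonnegative, and it is unchanged when $x$ is multiplied by a positive number.

**Lemma 5** *Let $x\in\mathcal B^\circ\setminus\{\bar x\}$ be near $\bar x$. Let $x^+$ be the next iterate and $\varepsilon^+$ its residual. Then $x^+\in\mathcal B^\circ$ and*

$$\varepsilon^+\le K\Lambda^2\theta\varepsilon,\qquad x_i^+\ge\frac{\min\{x_i,\varepsilon^2\}}{K_2}\quad(i\in N),\qquad\Phi(x^+)\le\Phi(x)+K,\tag{15}$$

*with a constant $K_2$. If $\Lambda\ge2K_1$, then $\tau=\Lambda^2\theta$.*

**Proof.** Both $x$ and $z$ strictly satisfy the bounds that are inactive at $\bar x$. Hence (14) shows that the step size $1/(1+K_1\Lambda\theta)$ is feasible, that is, $1/t_{\max}-1\le K_1\Lambda\theta$. This proves the last assertion. It also gives $\Lambda^2\theta\le\tau\le K\Lambda^2\theta\le1$. We have

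$$x^+=\frac\tau{1+\tau}\,\tilde x,\qquad\tilde x=x+\frac z\tau,\qquad\frac{\|z\|}\tau\le\frac{K\Lambda\eta}{\Lambda^2\theta}=\frac{K\xi}\Lambda.\tag{16}$$

In particular $\|\tilde x\|\le K\|x\|$. For $i\in A\cup N$, the definition of $t_{\max}$ implies $z_i\ge-(1/t_{\max}-1)x_i\ge-\tau x_i/2$, and therefore

$$\tilde x_i\ge x_i/2.\tag{17}$$

Thus $x^+\in\mathcal B^\circ$. The first and third inequalities in (15) follow from (16), (17) and Lemma 1. Finally, for $i\in N$, (14) and (17) give

$$\tfrac12\min\{x_i,\eta\}\le z_i+K_1\tau x_i\le(1+2K_1)\tau\tilde x_i\le2(1+2K_1)x_i^+ .$$

Since $\eta\ge\varepsilon^2$, this proves the second inequality. $\square$

**Theorem 6** *Let* (A), (ON) *and* (OS) *hold. There are $\rho>0$ and $K$, depending only on the problem data, with the following property. For every $x^0\in\mathcal B^\circ$ with $\|x^0-\bar x\|<\rho$, Algorithm 1 is well defined and its iterates lie in $\mathcal B^\circ$. It either stops at $\bar x$ or converges to $\bar x$. The nonzero errors $\delta_k=\|x^k-\bar x\|$ satisfy*

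i. $\ \delta_{k+1}\le K\,\delta_k^{1+1/m}\ln^2\delta_k$;

ii. $\ \delta_k\le\delta_0^{\,2^{k-m}}$;

iii. $\ \delta_{k+1}\le K\delta_k^2$ *for all sufficiently large $k$.*

*The index from which* iii *holds may depend on $x^0$.*

**Proof.** i. The estimate follows from (15), (8) and Lemma 1. For small $\rho$ it implies $\delta_{k+1}\le\delta_k/2$, so the preceding lemmas apply at every iterate and $x^k\to\bar x$. Put $L_k=\ln(1/\varepsilon_k)$. After reducing $\rho$, we also have

$$L_k\ge\Big(1+\frac1{2m}\Big)^kL_0.\tag{18}$$

ii. We show that each degenerate variable can slow the iteration only once, namely when it first exceeds $\varepsilon_k^2$. Let

$$J_k=\{i\in N: x_i^k>\varepsilon_k^2\},\qquad U_k=\min\{\varepsilon_{k+1},\,\varepsilon_k^2/K_2\}.$$

By (15) and $\varepsilon_k\le\theta_k$,

$$\frac{\varepsilon_{k+1}^2}{U_k}=\max\Big\{\varepsilon_{k+1},\,K_2\frac{\varepsilon_{k+1}^2}{\varepsilon_k^2}\Big\}\le K\Lambda_k^4\theta_k^2<1.\tag{19}$$

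For $i\in J_k$, (15) gives $x_i^{k+1}\ge U_k>\varepsilon_{k+1}^2$. Hence $J_k\subset J_{k+1}$, and only indices in $J_{k+1}\setminus J_k$ can satisfy $\varepsilon_{k+1}^2<x_i^{k+1}<U_k$.

Put $\ell_0=|J_0|$, $\ell_{k+1}=|J_{k+1}\setminus J_k|$, and $m_k=1+\lfloor\ell_k/2\rfloor$. Since $\sum_k\ell_k\le\nu$ and $m_k\le2^{\lfloor\ell_k/2\rfloor}$, we have

$$\prod_k m_k\le2^{m-1}.$$

Let $G_k=\ln(1/\theta_k)$, so that $L_k/m\le G_k\le L_k$ by (8). Lemma 2 with $U=\varepsilon_0$ gives $m_0G_0\ge L_0$. Applied at $x^{k+1}$ with $U=U_k$ and combined with (19), it gives

$$m_{k+1}G_{k+1}\ge2G_k-K-4\ln(1+L_k)\ge2G_k\big(1-L_k^{-1/2}\big),$$

provided $\rho$ is small. By (18) we can also arrange that $\prod_k(1-L_k^{-1/2})\ge3/4$. Multiplying these inequalities, we find

$$L_k\ge G_k\ge\tfrac32\,2^{k-m}L_0 .$$

By Lemma 1, all ratios $\ln(1/\delta_k)/L_k$ lie in $[0.9,1.1]$ for small $\rho$. Assertion ii follows.

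iii. If $\nu=0$, then $\Lambda=1$ and $\theta=\varepsilon$, so (15) is the assertion. Let $\nu\ge1$. We prove that $\Phi_k=\Phi(x^k)$ is eventually bounded by a constant that does not depend on $x^0$.

From $\xi_\nu\ge\min\{\varepsilon,\min_{i\in N}x_i\}$ and Lemma 1 we get $\Lambda\le\Phi+K$. By (15), $\Phi_k\le\Phi_0+Kk$. In view of (18), $\Lambda_k/L_k\to0$. Hence there is $k_0$ such that

$$\xi_\nu>\varepsilon^{1+1/(2m)}\ge\varepsilon^{3/2}\qquad\text{for all }k\ge k_0 .$$

Consider such an iteration. All $x_i$, $i\in N$, are at least $\xi_\nu$, so $\Phi\le K\Lambda$. Every ratio $\xi_{l+2}/\xi_l$ with $l+2\le\nu$ exceeds $\varepsilon^{1/m}$ and, by (8), is not minimal. Consequently

$$\eta=\varepsilon^2,\qquad\zeta=\xi_\nu=e^{1-\Lambda}\varepsilon,\qquad\xi=\xi_{\nu-1}.\tag{20}$$

We claim that if $\Lambda$ exceeds a sufficiently large constant, then

$$\Phi(x^+)\le\Phi(x)-\frac1{K\Lambda}.\tag{21}$$

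For large $\Lambda$ we have $\tau=\Lambda^2\varepsilon^2/\xi$ by Lemma 5, and $\zeta<\varepsilon$. Thus $\zeta=x_{i_*}$ for some $i_*\in N$, and $x_i\ge\xi$ for the other $i\in N$. Moreover, $c_{i_*}=\Lambda\varepsilon^2/\zeta\le\Lambda\sqrt\varepsilon\le1$. Define

$$h=\frac\xi{\Lambda\zeta}\ge\frac1\Lambda,\qquad w_0=\frac{\|z\|}{\tau\|x\|},\qquad w_i=\frac{z_i}{\tau x_i}\quad(i\in N).$$

By (17), $w_i\ge-1/2$. By (16),

$$\Phi(x^+)-\Phi(x)\le\nu w_0-\sum_{i\in N}\ln(1+w_i),\tag{22}$$

$$w_0\le K\min\{1/\Lambda,\,he^{-\Lambda}\},\qquad|w_{i_*}|\le Kh,\qquad|w_i|\le K/\Lambda\le Kh\quad(i\ne i_*).\tag{23}$$

Let $u=\sum_{i\in N}\mathbf 1_i/x_i$. Then $\|u\|\le K/\zeta$, and (11) reads $z=\mu Q^{-1}u+z'$. Using (10) with the index $i_*$, we obtain for large $\Lambda$

$$\sum_{i\in N}w_i=\frac{u^Tz}\tau\ge\frac1\tau\Big(\frac\mu{K\zeta^2}-\frac{K\varepsilon^2}\zeta\Big)=h\Big(\frac1K-\frac K\Lambda\Big)\ge\frac h{K_3},\tag{24}$$

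with a constant $K_3$. We distinguish two cases.

1. Let $h\le\Lambda^{-1/2}$. Since $\ln(1+w)\ge w-w^2$ for $w\ge-1/2$, (23) and (24) bound the right side of (22) by
$$-\frac h{K_3}+Kh\big(\Lambda^{-1/2}+e^{-\Lambda}\big).$$
For large $\Lambda$ this is at most $-h/(2K_3)\le-1/(2K_3\Lambda)$.

2. Let $h>\Lambda^{-1/2}$. For large $\Lambda$, (23) and (24) give $w_{i_*}\ge\Lambda^{-1/2}/(2K_3)$. The right side of (22) is then at most
$$\frac K\Lambda-\ln\Big(1+\frac{\Lambda^{-1/2}}{2K_3}\Big),$$
which is at most $-1/\Lambda$ for large $\Lambda$.

This proves (21). Since $\Phi/K\le\Lambda\le\Phi+K$, there is a constant $\Phi_*\ge1$ such that

$$k\ge k_0,\quad\Phi_k\ge\Phi_*\quad\Longrightarrow\quad\Phi_{k+1}\le\Phi_k-\frac1{K\Phi_k}.$$

Hence $\Phi_k<\Phi_*$ for some $k\ge k_0$. By (15), it never exceeds $\Phi_*+K$ afterwards. From then on $\Lambda\le K$, and (20) gives $\theta\le\varepsilon^2/\zeta\le K\varepsilon$. The first inequality in (15) and Lemma 1 complete the proof. $\square$

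**Remark.** The logarithm in i appears only because the algorithm does not know the problem data. Suppose that $\Lambda$ is replaced throughout by a fixed constant $\Lambda\ge\Lambda_*$. The proofs of Lemmas 3–5 remain valid, and (15) gives

$$\|x^+-\bar x\|\le K\Lambda^2\|x-\bar x\|^{1+1/m}.\tag{25}$$

## 5 Linear inequality constraints and descent

Since Algorithm 1 needs only a ratio test to stay feasible, it carries over to the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad r(x)=Px-q\ge0.\tag{26}$$

Let $\bar x$ be a Karush–Kuhn–Tucker point at which the active rows of $P$ are linearly independent, and let $\bar\lambda$ be its multiplier. Put

$$\bar A=\{i:\bar\lambda_i>0\},\qquad\bar N=\{i:r_i(\bar x)=\bar\lambda_i=0\},\qquad\nu=|\bar N| .$$

Condition (OS) now means that $\bar H$ is positive definite on $\{s:(Ps)_i=0,\ i\in\bar A\}$.

For $r=r(x)>0$ we use a least squares multiplier, as in [3], and the corresponding residual:

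$$\lambda=\big(PP^T+\operatorname{diag}(r)\big)^{-1}Pg,\qquad\varepsilon=\|g-P^T\lambda\|+\|\min\{r,\lambda\}\|.\tag{27}$$

The weights, one for each constraint, are again given by (4), (6), (7). The Newton system becomes

$$(H+P^TCP)\,s=-g.\tag{28}$$

**Theorem 7** *Let $\bar x$ be a Karush–Kuhn–Tucker point of* (26) *with linearly independent active rows, and let* (A) *and* (OS) *hold. Then the conclusions of Theorem 6 hold for Algorithm 1 with* (27) *and* (28)*, where $\mathcal B^\circ$ is replaced by $\{x:r(x)>0\}$ and the constants may also depend on $P$.*

**Proof.** The matrix in (27) is positive definite at $\bar x$. Indeed, a vector in its kernel is supported on the active set and is annihilated by $P^T$, so it vanishes. By complementarity, (27) gives $\bar\lambda$ at $\bar x$. Hence $\|\lambda-\bar\lambda\|+\varepsilon\le K\|x-\bar x\|$ near $\bar x$.

Choose affine coordinates with origin $\bar x$ in which the active slacks are coordinates. The remaining coordinates take the role of $\bar I$, and (5) holds with $\bar g_i=\bar\lambda_i$ for the active indices.

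For an inactive constraint we have $\min\{r_i,\lambda_i\}=\lambda_i$ near $\bar x$, so $|\lambda_i|\le\varepsilon$. The gradient in the new coordinates therefore has components $\lambda_i+O(\varepsilon)$ on $\bar A\cup\bar N$ and $O(\varepsilon)$ on $\bar I$. Thus the vector $F$ in the proof of Lemma 1 has norm at most $K\varepsilon$, and that proof gives $\|x-\bar x\|\le K\varepsilon$. All conclusions of Lemma 1 follow. In particular, the inactive constraints have weight zero, and (28) takes the form (2) in the new coordinates.

The rest of the analysis uses $\varepsilon$ and $\lambda$ only through Lemma 1, so it applies unchanged. Returning to the original norm changes the constants in i and iii. The last step in the proof of ii is valid for any fixed norm. $\square$

In both settings the steps are compatible with a line search. We have $-g^Ts\ge\max\{s^THs,\|s\|^2/K\}$ and $\|s\|\le K\varepsilon$. Hence, for $0<t\le1$,

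$$f(x+ts)-f(x)\le t\,g^Ts+\tfrac12t^2s^THs+Kt^3\|s\|^3\le\big(\tfrac12-K\varepsilon\big)\,t\,g^Ts .$$

An Armijo test with any constant below $1/2$ therefore accepts the steps of Algorithm 1 sufficiently close to $\bar x$.

## 6 Two examples and a lower bound

The first example is modeled on the one in [6, §6]. It shows that the stalling observed there occurs for a whole class of weights and for all step sizes. Let

$$f(v,y)=\tfrac12v^2+\tfrac12(y-v^2)^2,\qquad\mathcal B=[-1,1]\times[0,1].\tag{29}$$

The solution is $\bar x=0$, with $\bar H=I$ and $\nu=1$.

**Proposition 8** *Let $c_1,c_2\ge0$ be functions on $\mathcal B^\circ$. Assume that $c_1(x)\to0$ as $x\to0$, and that $c_2$ is bounded near each point $(v,0)$ with $0<v<1$. Then every neighborhood of $\bar x$ contains a nonempty open set of starting points from which the iteration* (2), (3) *for* (29) *converges to a nonstationary point. This holds for all step sizes $t_k\ge0$ that keep the iterates in $\mathcal B^\circ$.*

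**Proof.** Fix a small $\hat v>0$. Choose a closed disk $V$ about $(\hat v,0)$ such that $\hat v/2\le v\le2\hat v$ and $y\le v^2/4$ on $V$, and such that $c_2\le M$ on $V\cap\mathcal B^\circ$ for some $M$. The system (2) reads

$$(1-2y+6v^2+c_1)s_1-2vs_2=-v+2v(y-v^2),\qquad(1+c_2)s_2=v^2-y+2vs_1 .$$

On $V\cap\mathcal B^\circ$ the Hessian is close to $I$, so $\|s\|\le2\|g\|=O(v)$. If $\hat v$ is small enough, the first equation gives $-2v\le s_1\le-3v/4$. The second then gives $s_2\le-v^2/(2+2M)$. Hence $s_2<0$ and $|s_1|\le M'|s_2|$, where $M'=8(1+M)/\hat v$.

Since $y$ remains positive, the steps taken before a first exit from $V$, including the exit step, have total length at most $(1+M')y^0$. If $x^0$ is close enough to $(\hat v,0)$, there is therefore no exit, and the iterates converge to a point of $V$. At this point $y<1$ and $\partial f/\partial y<0$, so it is not stationary. $\square$

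The hypotheses hold for the Coleman–Li weights and for both choices in [6]. For all of these, $e_i\le|g_i|$, $d_1\ge1-|v|$, and $d_2\ge1-y$ where $g_2<0$.

The second example applies to arbitrary nonnegative weights. Let $\nu\ge2$, $x=(v,y)\in\mathbb R\times\mathbb R^\nu$, and $\mathcal B=[-1,1]\times[0,1]^\nu$. For $i\ne j$, let $S^{ij}$ be the $\nu\times\nu$ identity matrix with its principal block in the indices $(i,j)$ replaced by $\left(\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\right)$. Let $\mathcal F$ be the family of polynomials

$$f(v,y)=\tfrac12v^2+\tfrac12\big(y-\varphi(v)\big)^TS\big(y-\varphi(v)\big),\qquad\varphi(v)=vu+\kappa v^2\mathbf 1,\tag{30}$$

where $S$ is $I$ or one of the $S^{ij}$, $\kappa\in\{0,1\}$, and $u\in[-1,1]^\nu$.

Each member has the unique minimizer $\bar x=0$, with a positive definite Hessian and exactly $\nu$ degenerate indices. By compactness, the problem data can be chosen uniformly for $\mathcal F$.

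**Theorem 9** *Let $\nu\ge2$ and $0<\delta<1$. There are a point $x\in\mathcal B^\circ$ with $\|x-\bar x\|_\infty=\delta$ and a finite set $\mathcal F_\delta\subset\mathcal F$ with the following properties.*

i. *All members of $\mathcal F_\delta$ have the same value and the same gradient at $x$.*

ii. *For every nonnegative diagonal matrix $C$ there is $f\in\mathcal F_\delta$ such that the solution $s$ of* (2) *satisfies*

$$\|x+ts-\bar x\|_\infty>\frac1{24}\,\delta^{1+1/m}\qquad\text{for all }t\in\mathbb R\text{ with }x+ts\in\mathcal B .$$

**Proof.** i. Put $\gamma_l=\delta^{1+l/m}$, and let $x=(\delta,\hat y)$ with $\hat y_i=\gamma_{\lceil i/2\rceil}$. For $1\le l\le m-1$ we call $\{2l-1,2l\}$ the $l$th *pair*. Let $\mathcal F_\delta$ contain, for each $S$ and $\kappa$, the function (30) with $u=\hat y/\delta-\kappa\delta\mathbf 1$. Then

$$\varphi(\delta)=\hat y,\qquad\delta\varphi'(\delta)=\hat y+\kappa\delta^2\mathbf 1 .$$

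Hence $f(x)=\delta^2/2$ and $\nabla f(x)=(\delta,0)$.

ii. The Hessian at $x$ has the positive definite quadratic form

$$s_v^2+\big(s_y-\varphi'(\delta)s_v\big)^TS\big(s_y-\varphi'(\delta)s_v\big),$$

so (2) has a unique solution. Put $\omega=1/24$ and $\vartheta=\omega\delta^{1/m}$. Then

$$\vartheta\le\omega,\qquad\vartheta\gamma_l=\omega\gamma_{l+1},\qquad\gamma_m=\delta^2 .$$

Fix $C$, and let $c_1,\dots,c_\nu$ be the weights of the variables $y_i$. Suppose that the assertion fails. Then for every choice of $S$ and $\kappa$ there is a point $x+ts=(\sigma\delta,y)$, depending on this choice, with

$$|\sigma|\le\vartheta,\qquad0\le y_i\le\omega\gamma_1 .$$

The last $\nu$ rows of (2) are homogeneous. Multiplying them by $t$ and substituting $ts_v=(\sigma-1)\delta$ and $ts_y=y-\hat y$, we get

$$S\big(y-\sigma\hat y+(1-\sigma)\kappa\delta^2\mathbf 1\big)=\pi,\qquad\pi_i=c_i(\hat y_i-y_i)\le c_i\hat y_i.\tag{31}$$

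Consider $S=S^{ij}$ and $\kappa=0$, where $\hat y_j\le\hat y_i$. With $w=y-\sigma\hat y$, equation (31) gives $w_i=\pi_i-2\pi_j$ and $w_j=\pi_j-2w_i$. Since $w_i\ge-\vartheta\hat y_i$, we obtain

$$2\pi_j\le(c_i+\vartheta)\hat y_i,\qquad y_j\le\pi_j+3\vartheta\hat y_i.\tag{32}$$

We now bound the weights pair by pair.

1. *Both weights of the first pair are at most $3\omega$.* Take $S=I$ and $\kappa=0$. For $i\in\{1,2\}$, (31) gives
$$c_i(1-\omega)\gamma_1\le\pi_i=y_i-\sigma\gamma_1\le2\omega\gamma_1 .$$

2. *If both weights of the $l$th pair are at most $3\omega$, then they are at most $2\vartheta$.* Name its indices $i,j$ so that $c_i\le c_j$, and use (32). The second inequality gives $y_j\le6\omega\gamma_l=\gamma_l/4$, so $\pi_j\ge\frac34c_j\gamma_l$. The first then gives $\frac32c_j\le c_j+\vartheta$.

3. *If $l<m-1$ and the weights of the $l$th pair are at most $2\vartheta$, then those of the next pair are at most $3\omega$.* Take $i$ in the $l$th pair and $j$ in the next one. By (32),
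$$\pi_j\le\tfrac32\omega\gamma_{l+1},\qquad y_j\le\tfrac92\omega\gamma_{l+1}\le\tfrac12\gamma_{l+1}.$$
Hence $c_j=\pi_j/(\gamma_{l+1}-y_j)\le3\omega$.

By induction, $c_i\le2\vartheta$ for an index $i$ of the pair $m-1$. Finally, take $S=I$ and $\kappa=1$. For this index (31) gives

$$y_i=\pi_i+\sigma\gamma_{m-1}-(1-\sigma)\delta^2\le3\vartheta\gamma_{m-1}-(1-\omega)\delta^2=(4\omega-1)\delta^2<0 .$$

This contradicts feasibility. $\square$

A rule that computes $C$ from the bounds, $x$, $f(x)$ and $\nabla f(x)$ returns the same matrix for all members of $\mathcal F_\delta$. Its worst one-step error on $\mathcal F$ therefore exceeds $\delta^{1+1/m}/24$. No continuity of the rule is required, and the step size may be chosen with complete knowledge of $f$. Conversely, (25) attains this order with one constant for all of $\mathcal F$. Hence, as $\delta\to0$, the best worst-case one-step error on $\mathcal F$ is of the exact order $\delta^{1+1/m}$.

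The unfavorable member of $\mathcal F$ may depend on $\delta$. Theorem 9 limits estimates that are uniform in the point and in the problem. It does not limit the asymptotic rate of a single sequence, as part iii of Theorem 6 shows.

Some restriction on how $C$ is computed is also unavoidable. Suppose that $\hat x$ minimizes the quadratic model of $f$ at $x$ over $\mathcal B$. Put $c_i=(g+H(\hat x-x))_i/(x_i-\hat x_i)$ for the bounds active at $\hat x$, and $c_i=0$ otherwise. These weights are nonnegative, and $s=\hat x-x$ solves (2). Unrestricted weights can thus encode the solution of a quadratic program.

## 7 Conclusions

With a Lipschitz continuous Hessian and under the strong second order sufficient conditions, an affine-scaling Newton method needs neither strict complementarity nor a projection to converge locally q-quadratically. Dikin weights on the degenerate variables, adjusted to a gap among their distances to the bounds, allow a plain step size. The delay relative to exact squaring of the error is at most $1+\lfloor\nu/2\rfloor$ iterations. The same holds for linear inequality constraints with linearly independent active gradients.

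What the projection provides is a uniform quadratic estimate for each single step. Without it, and with weights based on first order information, the best uniform exponent for $\nu\ge2$ is $1+1/(1+\lfloor\nu/2\rfloor)$.

Our results are local, and we have not tested the method numerically. We do not know whether the bound on the delay is optimal, or whether linear independence can be dropped from Theorem 7.
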